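# Non-Monotone Variational Inequalities with Singular Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of solutions to non-monotone Variational Inequalities (VIs) whose Jacobian may be singular on a large set. Arefizadeh and Nedić proved that an unconstrained VI has a solution if its mapping is continuously differentiable, has a closed range, and has a nonsingular Jacobian wherever it does not vanish. We show that it is enough to impose this nonsingularity on a set $U$ if and only if $U$ is dense and connected. For instance, countably many lines suffice. We also obtain the corresponding characterization for norm-coercive mappings. The main step is that a continuously differentiable mapping with a closed range is onto whenever its Jacobian determinant is nonnegative and does not vanish identically on any ball. For constrained VIs, dense connected sets suffice when the constraint set is semialgebraic, and connected sets of full measure suffice for every closed convex set. An example shows that this distinction is needed.

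## 1 Introduction

Variational Inequalities (VIs) express the first-order equilibrium conditions of games and optimization problems [7]. A continuous VI on a nonempty compact convex set always has a solution. On an unbounded set further assumptions are needed, and in the absence of monotonicity it is natural to place them on the Jacobian.

The main theorem of Arefizadeh and Nedić [1, Theorem 2] is of this kind. It states that a $C^1$ mapping $F:\mathbb R^m\to\mathbb R^m$ with a closed range has a zero if $\det\nabla F(x)\ne0$ whenever $F(x)\neq0$. The same paper gives versions for constrained problems [1, Corollary 2] and norm-coercive mappings [1, Theorem 6], which are developed further in [2]. The literature offers three ways to admit singular Jacobians.

a) **Excluding stationary points of the residual.** Here one minimizes $\|F\|$, as in the normal solvability theory of Pohožaev [12] and Browder [4]. For VIs, [3, Theorem 6] gives a solution when the normal mapping is norm coercive and every Clarke stationary point of its squared norm is a zero.

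b) **Requiring a small singular set.** For mappings with a closed range and $m\ge2$, Liu and Liu [10] allow finitely many singular points. Shi and Yu [15] allow a singular set of Hausdorff dimension less than $m-1$. Related results appear in [9].

c) **Requiring a constant sign and coercivity.** A norm-coercive mapping whose Jacobian determinant is nonnegative and not identically zero has a nonzero degree, so it is onto [11]. See [17] for definable mappings and [13, 14] for piecewise affine ones.

These approaches do not cover a non-coercive mapping that has a large singular set and stationary points that are not solutions. Such a mapping need not be open, its critical values can separate the space, and it has no global degree.

Our contributions are as follows. First, we determine exactly where nonsingularity has to be assumed. The theorem of [1] holds with nonsingularity imposed only on a set $U$ if and only if $U$ is dense and connected (Theorem 3). For self-mappings of $\mathbb R^m$, this removes the dimension restriction of [15]: the nonsingular set may have arbitrarily small measure. The closed range assumption is also weakened. Second, we prove an existence theorem for constrained VIs (Theorem 4) that contains [1, Corollary 2] and the existence assertion of [3, Theorem 6]. Third, we characterize the admissible sets $U$ for norm-coercive mappings (Theorem 5).

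The new step is a category argument. If the determinant has a constant sign and the range has a boundary, then a piece of that boundary is attained on every large sphere. For a $C^1$ mapping, it is attained on an open part of each such sphere, and Baire's theorem then produces a ball of singular points.

Section 2 collects the terminology, and Section 3 proves the results. Section 4 gives examples showing their scope and limits, and Section 5 concludes.

## 2 Notions and Terminology

We write $B_r$, $\bar B_r$ and $S_r$ for the open ball, closed ball and sphere of radius $r$ about the origin. The interior, closure and boundary of a set are denoted by $\operatorname{int}$, $\operatorname{cl}$ and $\operatorname{bd}$. The abbreviation "a.e." refers to Lebesgue measure, and $\mathcal H^{m-1}$ is the $(m-1)$-dimensional Hausdorff measure. For a locally Lipschitz mapping $G:\mathbb R^m\to\mathbb R^m$, the determinant $J_G=\det\nabla G$ is defined a.e. We call $G$ *norm coercive* if $\|G(x)\|\to\infty$ as $\|x\|\to\infty$.

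**Definition 1 (Solution of a VI [7]).** Let $K\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $F:\mathbb R^m\to\mathbb R^m$. A solution of VI$(K,F)$ is a point $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$.

With $\Pi_K$ denoting the Euclidean projection, the natural and normal mappings are
$$F_K^{\rm nat}(v)=v-\Pi_K[v-F(v)],\qquad F_K^{\rm nor}(v)=F(\Pi_K[v])+v-\Pi_K[v].$$
Each has a zero if and only if VI$(K,F)$ has a solution [7, Propositions 1.5.8 and 1.5.9]. Hence the range of $F_K^{\rm nor}$ is the set of vectors $q$ for which VI$(K,F-q)$ has a solution. Both mappings are locally Lipschitz when $F$ is, and both equal $F$ when $K=\mathbb R^m$.

**Definition 2 (Generalized Jacobian [5]).** For a locally Lipschitz $G$, the set $\partial G(x)$ is the convex hull of all limits of $\nabla G(x^k)$ along points of differentiability $x^k\to x$. It has *maximal rank* if all of its elements are nonsingular.

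**Definition 3 (Almost Closed Range).** A set is *thin* if it is covered by countably many closed $\mathcal H^{m-1}$-null sets. The range $R$ of a mapping is *almost closed* if $(\operatorname{cl}R)\setminus R$ is thin and does not contain $0$.

Every closed range is almost closed. So is the range of $z\mapsto e^z-1$ on $\mathbb C=\mathbb R^2$.

**Definition 4 (Countably $C^1$ Mapping).** A locally Lipschitz mapping $G$ is *countably $C^1$* if $\mathbb R^m$ is a countable union of compact sets $A_j$ such that $G$ agrees on $A_j$ with a $C^1$ mapping $G_j$ defined on an open neighborhood of $A_j$.

**Definition 5 (Oriented Points).** Let $G$ be locally Lipschitz.

- A point $x$ is *strictly oriented* if there are an open ball $B\ni x$ and a sign $\sigma\in\{-1,1\}$ with $\sigma J_G>0$ a.e. in $B$.
- It is *weakly oriented* if there are such $B$ and $\sigma$ with $\sigma J_G\ge0$ a.e. in $B$, and there is no nonempty open subset of $B$ on which $J_G=0$ a.e.

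The points that are not strictly oriented form a closed set $\Sigma_s(G)$. Those that are not weakly oriented form a closed set $\Sigma_w(G)\subseteq\Sigma_s(G)$. We put
$$\Sigma(G)=\begin{cases}\Sigma_w(G)&\text{if $G$ is countably $C^1$},\\ \Sigma_s(G)&\text{otherwise.}\end{cases}$$

Outside $\Sigma_w(G)$, the sign $\sigma$ is unique and locally constant. If $\partial G(x)$ has maximal rank, then $x$ is strictly oriented. Indeed, the determinant has one sign on the compact convex set $\partial G(x)$, and $\partial G$ is upper semicontinuous [5, Proposition 2.6.2].

The next lemma applies to polyhedra, balls, second-order cones, positive semidefinite cones, and their products.

**Lemma 1.** *If $K$ is semialgebraic and $F$ is $C^1$, then $F_K^{\rm nat}$ and $F_K^{\rm nor}$ are countably $C^1$. Moreover, $F_K^{\rm nor}$ is $C^1$ on an open set of full measure.*

*Proof.* The mapping $\Pi_K$ is semialgebraic. By $C^1$ cell decomposition [6, Chapter 7], $\mathbb R^m$ is a finite union of cells, on each of which $\Pi_K$ agrees with a $C^1$ mapping defined near the cell. Each cell is a countable union of compact sets, and so is its preimage under $v\mapsto v-F(v)$. This proves the first claim. The second holds because the cells that are not open have measure zero. ∎

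## 3 Main Results

We use the homotopy invariance of the Brouwer degree and the following standard facts.

**Theorem 1 (Degree Formula [8]).** *Let $G:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz, let $\Omega$ be bounded and open, and let $W$ be an open ball disjoint from $G(\operatorname{bd}\Omega)$. Then $\deg(G,\Omega,y)$ has the same value $d$ for all $y\in W$, and*
$$\int_{\Omega\cap G^{-1}(W)}J_G(x)\,dx=d\cdot\operatorname{vol}(W).$$
*If $d\neq0$, then $W\subseteq G(\Omega)$.*

The next two lemmas adapt known arguments. Lemma 2(b) is a local form of the quasi-openness of sense-preserving mappings [16], and Lemma 3 is the projection argument of [10, 15].

**Lemma 2.** *Let $G$ be locally Lipschitz with range $R$. Then $G(x)\in\operatorname{int}R$ in each of the following cases:*

*(a) $G$ is differentiable at $x$ and $J_G(x)\ne0$.*

*(b) $\|x\|<r$ and $G(x)\notin G(S_r)\cup G(\Sigma_w(G)\cap\bar B_r)$.*

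*Proof.* (a) Let $A=\nabla G(x)$. For small $\varepsilon>0$ and all $h\in S_\varepsilon$, we have $\|G(x+h)-G(x)-Ah\|<\|Ah\|$. By homotopy invariance, $\deg(G,x+B_\varepsilon,G(x))=\pm1$, and Theorem 1 applies.

(b) Choose an open ball $W\ni G(x)$ that misses the compact set $G(S_r)\cup G(\Sigma_w(G)\cap\bar B_r)$. Let $\Omega$ be the component of the open set $G^{-1}(W)$ that contains $x$. Then $G(\operatorname{bd}\Omega)\cap W=\varnothing$. Since $\Omega$ is connected and misses $S_r$, it lies in $B_r$, and therefore it misses $\Sigma_w(G)$. The sign $\sigma$ is thus constant on $\Omega$, and $\sigma\int_\Omega J_G>0$. Theorem 1 gives $W\subseteq R$. ∎

**Lemma 3.** *Let $D$ be the closure of an open set. If an open set $W$ meets $\operatorname{bd}D$, then $\mathcal H^{m-1}(W\cap\operatorname{bd}D)>0$.*

*Proof.* We may assume that $W$ is a ball. It contains points $a\in\operatorname{int}D$ and $b\notin D$. For every small $h$ orthogonal to $b-a$, the segment from $a+h$ to $b+h$ lies in $W$ and meets $\operatorname{bd}D$. Hence the orthogonal projection of $W\cap\operatorname{bd}D$ along $b-a$ contains an $(m-1)$-dimensional ball. Projections do not increase $\mathcal H^{m-1}$. ∎

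The following lemma lets us replace measure by category for smooth mappings.

**Lemma 4.** *Let $G$ be countably $C^1$, let $D$ be the closure of an open set, and let $V$ be open with $\varnothing\ne V\cap\operatorname{bd}D\subseteq G(S_r)$. Then $G$ maps some nonempty relatively open subset of $S_r$ into $V\cap\operatorname{bd}D$.*

*Proof.* For $m=1$ the sphere is discrete and the claim is clear. Let $m\ge2$, and let $A_j$ and $G_j$ be as in Definition 4.

Let $C_j$ be the compact set of points of $A_j\cap S_r$ at which the restriction of $G_j$ to $S_r$ has rank less than $m-1$. The area formula gives $\mathcal H^{m-1}(G(C_j))=0$. Every other point of $A_j\cap S_r$ has a relatively open neighborhood $O\subseteq S_r$ that $G_j$ maps homeomorphically onto an embedded $C^1$ hypersurface. Thus $S_r$ is a countable union of compact sets $E$, each of which either is some $C_j$ or lies in some $A_j\cap O$.

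The closed sets $G(E)$ cover the locally compact space $V\cap\operatorname{bd}D$. By Baire's theorem, there are one such $E$ and an open set $W\subseteq V$ with
$$\varnothing\neq W\cap\operatorname{bd}D\subseteq G(E).\tag{1}$$
By Lemma 3, $E$ is not one of the sets $C_j$. So $E\subseteq A_j\cap O$ for some $j$ and $O$, and $G(E)=G_j(E)$ lies in the hypersurface $Y=G_j(O)$.

Shrink $W$ around a point of $W\cap\operatorname{bd}D$ so that the pair $(W,W\cap Y)$ is homeomorphic to $(\mathbb R^m,\mathbb R^{m-1}\times\{0\})$. The two components of $W\setminus Y$ miss $\operatorname{bd}D$, so each lies in $\operatorname{int}D$ or in $\mathbb R^m\setminus D$. Both of these open sets meet $W$, and hence meet $W\setminus Y$. Therefore one component lies in each. Every point of $W\cap Y$ is a limit of points of both components, so by (1),
$$W\cap Y=W\cap\operatorname{bd}D\subseteq G_j(E).$$

Now take any $x$ in the nonempty relatively open set $O\cap G_j^{-1}(W)$. Then $G_j(x)\in W\cap Y\subseteq G_j(E)$. Since $G_j$ is injective on $O$, we get $x\in E$. Consequently $G(x)=G_j(x)\in W\cap\operatorname{bd}D$. ∎

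Our existence results for non-coercive mappings all follow from the next theorem.

**Theorem 2.** *Let $G:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz with range $R$, and let $V$ be a connected open set that meets $\operatorname{int}R$. Assume that $(V\cap\operatorname{cl}R)\setminus R$ is thin and that $\mathcal H^{m-1}(V\cap G(\Sigma(G)))=0$. Then $V\subseteq\operatorname{cl}R$.*

*Proof.* Put $\Sigma=\Sigma(G)$, $D=\operatorname{cl}(\operatorname{int}R)$ and $Z=G^{-1}(\operatorname{bd}D)$. The set $Z$ is closed, and $\operatorname{bd}D\subseteq(\operatorname{cl}R)\setminus\operatorname{int}R$. By Lemma 2(a),
$$J_G=0\quad\text{a.e. on }Z.\tag{2}$$
Suppose that $V\not\subseteq D$. Since $V$ is connected and meets $D$, it meets $\operatorname{bd}D$.

The locally compact space $V\cap\operatorname{bd}D$ is covered by the compact sets $G(\bar B_k)$, $k\in\mathbb N$, together with countably many closed $\mathcal H^{m-1}$-null sets. By Lemma 3, none of the null sets contains a nonempty relatively open subset of this space. Baire's theorem therefore gives an integer $k$ and an open set $W\subseteq V$ with
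$$\varnothing\ne W\cap\operatorname{bd}D\subseteq G(\bar B_k).$$

For $r>k$, define the open set $W_r=W\setminus G(\Sigma\cap\bar B_r)$. Only an $\mathcal H^{m-1}$-null set has been removed from $W$, so $W_r$ meets $\operatorname{bd}D$ by Lemma 3. Every $y\in W_r\cap\operatorname{bd}D$ has a preimage in $B_r$ and is not in $\operatorname{int}R$. By Lemma 2(b), it has a preimage on $S_r$. That preimage lies in $Z$ and, by the definition of $W_r$, outside $\Sigma$. Thus
$$\varnothing\ne W_r\cap\operatorname{bd}D\subseteq G\big((Z\setminus\Sigma)\cap S_r\big)\qquad\text{for all }r>k.\tag{3}$$

*Case 1: $G$ is countably $C^1$, so $\Sigma=\Sigma_w(G)$.* Let $\{O_i\}$ be a countable base of nonempty relatively open subsets of $S_1$. By (3) and Lemma 4, for each $r>k$ some set $rO_i$ is mapped into $W_r\cap\operatorname{bd}D$. Hence the sets
$$T_i=\{r>k\mid rO_i\subseteq Z\setminus\Sigma\}$$
cover $(k,\infty)$. By Baire's theorem, some $T_i$ is dense in a nonempty open interval $T\subseteq(k,\infty)$.

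Since $Z$ is closed, it contains the open set $N=\{r\theta\mid r\in T,\ \theta\in O_i\}$. By (2), no point of $N$ is weakly oriented, so $N\subseteq\Sigma$. But for $r\in T\cap T_i$, the nonempty set $rO_i$ lies in $N\setminus\Sigma$. This is a contradiction.

*Case 2: $G$ is not countably $C^1$, so $\Sigma=\Sigma_s(G)$.* The mapping $G$ is Lipschitz on $S_r$. By (3) and Lemma 3, $\mathcal H^{m-1}((Z\setminus\Sigma)\cap S_r)>0$ for every $r>k$. Integration in polar coordinates shows that the Borel set $Z\setminus\Sigma$ has positive Lebesgue measure. Since $J_G\ne0$ a.e. outside $\Sigma_s(G)$, this contradicts (2).

Therefore $V\subseteq D\subseteq\operatorname{cl}R$. ∎

**Corollary 1.** *Let $F:\mathbb R^m\to\mathbb R^m$ be $C^1$ with an almost closed range. Assume that $J_F$ does not change sign and that its zero set has empty interior. Then VI$(\mathbb R^m,F)$ has a solution. If the range is closed, then $F$ is onto.*

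*Proof.* Here $\Sigma(F)=\Sigma_w(F)=\varnothing$, and the range $R$ has interior points by Lemma 2(a). Theorem 2 with $V=\mathbb R^m$ gives $\operatorname{cl}R=\mathbb R^m$. Both claims follow. ∎

We now state the main result. The case $U=\mathbb R^m$ contains [1, Theorem 2].

**Theorem 3.** *For an arbitrary set $U\subseteq\mathbb R^m$, the following statements are equivalent:*

*(a) $U$ is dense and connected.*

*(b) VI$(\mathbb R^m,F)$ has a solution for every $C^1$ mapping $F$ that has an almost closed range and satisfies*
$$J_F(x)\ne0\quad\text{for every }x\in U\text{ with }F(x)\ne0.\tag{4}$$

*(c) VI$(\mathbb R^m,F)$ has a solution for every $C^\infty$ mapping $F$ that has a closed range and satisfies (4).*

*Proof.* (a)⇒(b). Suppose that $F$ has no zero. Then $J_F$ does not vanish on the connected set $U$, so it has one sign there. Since $U$ is dense and $J_F$ is continuous, Corollary 1 applies and gives a zero, a contradiction.

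(b)⇒(c) is immediate.

(c)⇒(a). We assume that (a) fails and construct a counterexample to (c). If $m=1$, then $U$ omits some point $a$, and we take $F(x)=(x-a)^2+1$. Let $m\ge2$.

*Step 1: separating $U$.* There are disjoint nonempty open sets $\Omega_+$ and $\Omega_-$ whose union contains $U$. If $U$ is not dense, take the two sides of a sphere that misses $U$. If $U$ is the union of nonempty separated sets $U_+$ and $U_-$, take
$$\Omega_\pm=\{x\mid \operatorname{dist}(x,U_\pm)<\operatorname{dist}(x,U_\mp)\}.$$
It suffices to find a smooth mapping with a compact range that is nonsingular on $\Omega_+\cup\Omega_-$, and then to subtract a vector outside its range. For this purpose we may replace $\Omega_\pm$ by their images under any smooth diffeomorphism of $\mathbb R^m$.

*Step 2: a change of coordinates.* After a translation, $\bar B_{2\delta}\subseteq\Omega_+$ for some $\delta>0$. Choose $2\delta<a<b$ and a nonempty relatively open $O\subseteq S_1$ such that $rO\subseteq\Omega_-$ for $r\in[a,b]$. By compactness, there are rotations $Q_1,\dots,Q_n\in SO(m)$ with $\bigcup_iQ_iO=S_1$.

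Choose distinct $r_1,\dots,r_n\in(a,b)$. Since $SO(m)$ is connected, there is a smooth path $Q:[0,\infty)\to SO(m)$ with $Q=I$ on $[0,2\delta]$ and $Q(r_i)=Q_i$. The mapping
$$x\mapsto Q(\|x\|)\,x\tag{5}$$
is a smooth diffeomorphism that fixes $\bar B_{2\delta}$. After applying it, every ray from the origin meets $\Omega_-\cap B_b$.

*Step 3: the mapping.* Choose smooth functions $\beta_\pm$ with
$$0\le\beta_\pm(x)\le e^{-\|x\|},\qquad\{x\mid\beta_\pm(x)>0\}=\Omega_\pm.\tag{6}$$
The function $\theta\mapsto\int_\delta^b\beta_-(s\theta)\,ds$ is continuous and positive on $S_1$. Hence there is $c>0$ with $c\int_\delta^b\beta_-(s\theta)\,ds\ge2$ for all $\theta\in S_1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. For $x\neq0$, put
$$g(x)=\frac{\chi(\|x\|)}{\|x\|}+\big(1-\chi(\|x\|)\big)\beta_+(x)-c\,\beta_-(x).$$
Then $g>0$ on $\Omega_+\setminus\{0\}$ and $g<0$ on $\Omega_-$. Define $H(0)=0$ and, for $r>0$ and $\theta\in S_1$,
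$$H(r\theta)=\rho(r,\theta)\,\theta,\qquad\rho(r,\theta)=\delta\exp\int_\delta^rg(s\theta)\,ds.$$
For $r\le\delta$ we have $\rho=r$. So $H$ is the identity on $B_\delta$ and is smooth everywhere. In polar coordinates,
$$J_H(r\theta)=(\rho/r)^{m-1}\,\frac{\partial\rho}{\partial r}=(\rho/r)^{m-1}\rho\,g(r\theta).$$
Thus $H$ is nonsingular on $\Omega_+\cup\Omega_-$.

For $r\ge b$, the integral defining $\rho$ is at most $\ln2+1-2<0$. Hence $H(\mathbb R^m\setminus B_b)\subseteq B_\delta=H(B_\delta)$, and the range of $H$ is the compact set $H(\bar B_b)$. ∎

**Remark.** One may take $U$ to be the countable union of the lines spanned by nonzero rational vectors. In particular, the weak coupling condition of [1, Lemma 2], namely strict diagonal dominance of $\nabla F$, is needed only on these lines. A closed set of Hausdorff dimension less than $m-1$ has a dense connected complement, so the case treated in [15] is included. For $m\ge2$, however, there are also dense connected open sets of arbitrarily small measure.

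We turn to constrained problems.

**Theorem 4.** *Let $K$ be nonempty, closed and convex, and let $F$ be locally Lipschitz. Let $G$ be either $F_K^{\rm nat}$ or $F_K^{\rm nor}$, and assume that $G$ has a closed range. Then VI$(K,F)$ has a solution under either of the following conditions:*

*(a) $J_G\neq0$ on a set of positive measure, and $\mathcal H^{m-1}(G(\Sigma(G)))=0$. In this case $G$ is onto.*

*(b) $M^{\top}G(x)\ne0$ for all $M\in\partial G(x)$ and all $x$ with $G(x)\in\operatorname{cl}\big(G(\Sigma(G))\big)\setminus\{0\}$.*

*Proof.* Let $R$ be the range of $G$. Under (a), Lemma 2(a) gives $\operatorname{int}R\ne\varnothing$, and Theorem 2 applies with $V=\mathbb R^m$.

Under (b), let $y=G(x)$ be a point of least norm in $R$, and suppose that $y\ne0$. Since $x$ minimizes $\|G\|^2$, Clarke's optimality condition and chain rule [5, Proposition 2.3.2 and Theorem 2.6.6] give $M^\top G(x)=0$ for some $M\in\partial G(x)$. By (b), some open ball $V$ centered at $y$ misses $G(\Sigma(G))$.

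In particular, $x$ is weakly oriented, so $J_G\neq0$ at points arbitrarily close to $x$. By Lemma 2(a), $V$ meets $\operatorname{int}R$. Theorem 2 yields $V\subseteq R$, which contradicts the choice of $y$. ∎

Under the hypotheses of [1, Corollary 2], we have $G(\Sigma(G))\subseteq\{0\}$, so condition (b) is vacuous. Compared with [3, Theorem 6], coercivity is replaced by a closed range, and stationary points are excluded only over the closure of $G(\Sigma(G))$.

**Corollary 2.** *Let $K$, $F$ and $G$ be as in Theorem 4, with $G$ having a closed range. Let $U$ be connected, and assume that $\partial G(x)$ has maximal rank for every $x\in U$ with $G(x)\ne0$. Then VI$(K,F)$ has a solution in each of the following cases:*

*(a) $\mathbb R^m\setminus U$ has Lebesgue measure zero.*

*(b) $U$ is dense, $K$ is semialgebraic, $F$ is $C^1$, and $G=F_K^{\rm nor}$.*

*Proof.* Suppose that $G$ has no zero. Then all points of $U$ are strictly oriented, with the same sign $\sigma$ by connectedness. So $\sigma J_G>0$ a.e. on an open set containing $U$. In case (a), this gives $\Sigma_s(G)=\varnothing$.

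In case (b), this open set is dense. By Lemma 1, $J_G$ is continuous on an open set of full measure, so $\sigma J_G\ge0$ a.e. Since $G$ is countably $C^1$, we get $\Sigma(G)=\Sigma_w(G)=\varnothing$.

In both cases Theorem 4(a) gives a zero, a contradiction. ∎

For polyhedra, the hypotheses can be written in terms of $F$. The condition below is a nonlinear version of Robinson's coherent orientation [14] in which the determinants may vanish.

**Corollary 3.** *Let $K$ be a nonempty polyhedron and let $F$ be $C^1$. For each face $\Gamma$ of positive dimension, including $K$ itself, let the columns of $E_\Gamma$ be an orthonormal basis of the subspace parallel to $\Gamma$. Assume that*
$$\det\big(E_\Gamma^\top\nabla F(x)E_\Gamma\big)>0\quad\text{for all $x$ in a dense subset of }\Gamma.$$
*If the set of vectors $q$ for which VI$(K,F-q)$ has a solution is closed, then it is all of $\mathbb R^m$.*

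*Proof.* Let $G=F_K^{\rm nor}$. For a nonempty face $\Gamma$, let $N_\Gamma$ be the normal cone of $K$ at the relative interior points of $\Gamma$. The finitely many polyhedra $\Gamma+N_\Gamma$ cover $\mathbb R^m$, and on each of them $\Pi_K$ is the orthogonal projection onto the affine hull of $\Gamma$.

In the interior of $\Gamma+N_\Gamma$, we therefore have $\nabla G(v)=\nabla F(\Pi_K[v])P+I-P$ with $P=E_\Gamma E_\Gamma^\top$. This matrix is block triangular in an orthonormal basis extending $E_\Gamma$, so
$$J_G(v)=\det\big(E_\Gamma^\top\nabla F(\Pi_K[v])E_\Gamma\big).$$
For a vertex, $P=0$ and $J_G=1$.

An orthogonal projection is an open mapping onto its image. Thus $J_G$ is positive on a dense subset of each of these interiors, and it is continuous there. Hence $\Sigma_w(G)=\varnothing$, and Lemma 1 and Theorem 4(a) show that $G$ is onto. ∎

Finally, we determine the sets on which nonsingularity suffices in the coercive result [1, Theorem 6]. The sufficiency part is the classical degree argument (compare [11, 13]), and our contribution is the converse.

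**Theorem 5.** *For an arbitrary set $U\subseteq\mathbb R^m$, the following statements are equivalent:*

*(a) $U$ is not contained in the union of two disjoint unbounded open sets.*

*(b) VI$(\mathbb R^m,F)$ has a solution for every norm-coercive $C^1$ mapping $F$ satisfying (4).*

*Proof.* (a)⇒(b). Suppose that $F$ has no zero. The open sets $\Omega_\pm=\{x\mid\pm J_F(x)>0\}$ cover $U$, so they are not both unbounded. They are not both bounded either, because a bounded $U$ lies in the union of two disjoint open half-spaces. Changing the sign of one component of $F$ if necessary, we may assume that $\Omega_-$ is bounded and $\Omega_+$ is not.

By coercivity, there are $x\in\Omega_+$ and an open ball $W\ni F(x)$ that misses $F(\Omega_-)$. Take an open ball $W'\supseteq W\cup\{0\}$ and a radius $r$ with $F^{-1}(W')\subseteq B_r$. Since $\int_{F^{-1}(W)}J_F>0$, Theorem 1 shows that $\deg(F,B_r,\cdot)$ is positive on $W$, and hence on $W'$. So $F$ has a zero, a contradiction.

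(b)⇒(a). Let $U\subseteq\Omega_+\cup\Omega_-$, where $\Omega_\pm$ are disjoint, unbounded and open. For $m=1$, take $F(x)=(x-a)^2+1$ with $a\notin\Omega_+\cup\Omega_-$.

For $m\ge2$, write $x=(x',t)\in\mathbb R^{m-1}\times\mathbb R$. For $k\geq1$, choose points of $\Omega_\pm$ with pairwise distinct norms $r_k^\pm>k$. A diffeomorphism of the form (5), with $Q=I$ near $0$, moves them to $(0,\pm r_k^\pm)$. Next apply $(x',t)\mapsto(\lambda(t)x',t)$, where $\lambda$ is smooth, positive, and sufficiently large at each point $\pm r^\pm_k$. Diffeomorphisms of the domain preserve coercivity, so we may assume that
$$\{(x',\pm r_k^\pm)\mid\|x'\|\le k\}\subseteq\Omega_\pm\qquad\text{for all }k.$$

Choose smooth functions $\gamma_k^\pm\ge0$ with compact support in $\Omega_\pm\cap\{\pm t>k\}$ such that $\int_{\mathbb R}\gamma_k^\pm(x',t)\,dt\ge1$ for $\|x'\|\le k$. With $\beta_\pm$ as in (6), define
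$$g=\beta_+-\beta_-+\sum_{k\ge1}(\gamma_k^+-\gamma_k^-),\qquad F(x',t)=\Big(x',\ 2+\int_0^tg(x',s)\,ds\Big).$$
The sum is locally finite, so $F$ is smooth. Also, $J_F=g$ does not vanish on $\Omega_+\cup\Omega_-$.

The term $\beta_+-\beta_-$ contributes at most $1$ in absolute value to the integral. The sum contributes a nonnegative amount for either sign of $t$. This amount tends to infinity as $|t|\to\infty$, uniformly for $x'$ in bounded sets. Hence $F$ is norm coercive and its last component is at least $1$, so (b) fails. ∎

## 4 Examples

The first example satisfies the hypotheses of Corollary 1 but none of the conditions a)–c) of the Introduction.

**Example 1.** Let $F(s,t)=\big(s^3-3s,\ (s^2-1)t^3\big)$, so that $J_F=9(s^2-1)^2t^2$. The range is $\mathbb R^2$, because every real number equals $s^3-3s$ for some $s\neq\pm1$. On each of the lines $s=\pm1$, the mapping is a nonzero constant and $\nabla F^\top F=0$. Thus $F$ is not coercive, its singular set has dimension $m-1$, and $\|F\|^2$ has stationary points that are not solutions.

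For coercive mappings with $J_F\ge0$, one nonsingular point is enough. With only a closed range, a single ball of singular points can destroy solvability. So the empty interior assumption in Corollary 1 is needed.

**Example 2.** Let $m\ge2$, and choose the following smooth mappings:

- $\rho:[0,\infty)\to[0,1)$ vanishes on $[0,1]$, has a positive derivative on $(1,\infty)$, and tends to $1$.
- $\Theta:\mathbb R^m\to S_1$ is onto and equals a fixed unit vector $e$ outside $B_{1/2}$. To obtain it, compose the exponential map of the sphere at $e$ with a mapping into the tangent space that is supported in $B_{1/2}$ and covers the closed ball of radius $\pi$.
- $\chi:\mathbb R^m\to[0,1]$ equals $1$ on $\bar B_{1/2}$ and is supported in $B_1$.

Put $H(x)=\chi(x)\Theta(x)+\rho(\|x\|)x/\|x\|$, with the second term equal to zero near the origin. The image of $\bar B_1$ is the union of $S_1$ and a segment, so $J_H=0$ on $\bar B_1$. Outside $\bar B_1$ we have $J_H>0$, and the image is $B_1\setminus\{0\}$. Thus $H$ has the closed range $\bar B_1$, and $F=H+2e$ has no zero.

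The last example shows that Corollary 2(b) fails for general convex sets, even when $F$ is smooth. It also shows that $\Sigma_s$ cannot be replaced by $\Sigma_w$ in Theorem 2 for all locally Lipschitz mappings.

**Example 3.** Let $\kappa$ be the Cantor function, extended by $1$ on $[1,\infty)$. Put
$$f(s)=\int_0^{|s|}\kappa(\tau)\,d\tau,\qquad K_0=\{z\in\mathbb R^2\mid f(z_1)+f(z_2)\le3\}.$$
The set $K_0$ is compact and convex, has a $C^1$ boundary, and contains $\bar B_1$ in its interior. Let $C$ be its set of extreme points, which is closed because $K_0$ is planar.

The function $f$ is locally affine outside a closed nowhere dense set. Away from the axes, each coordinate is a local parameter of the curve $\operatorname{bd}K_0$. Hence the open line segments contained in this curve are dense in it, and $C$ is nowhere dense in the curve. Since the outer unit normal is continuous, the closed set $\Pi_{K_0}^{-1}(C)$ is nowhere dense in $\mathbb R^2$.

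Identify $\mathbb R^2$ with $\mathbb C$, and let $\beta\ge0$ be a smooth function with zero set $C$. Define $K=K_0\times\mathbb R$ and
$$F(z,t)=\Big(e^t\beta(z)\big(|z|^2z+\bar z\big),\ 1+e^t\beta(z)|z|^2\Big).$$
Let $G=F_K^{\rm nor}$. Writing $z=\Pi_{K_0}[v]$, $w=e^t\beta(z)|z|^2$ and $\psi(z)=z+1/z$, we have $G(0,t)=(0,1)$ and
$$G(v,t)=\big(w\psi(z)+v-z,\ 1+w\big)\qquad\text{for }v\ne0.$$

*The range is the closed half-space $\mathbb C\times[1,\infty)$.* It is clearly contained in this half-space. Since $\psi$ maps $\bar B_1\setminus\{0\}$ onto $\mathbb C$, the range contains $\mathbb C\times(1,\infty)$. Given $u\in\mathbb C$, let $z\in C$ maximize $\langle u,\cdot\rangle$ over $K_0$. Then $\Pi_{K_0}[z+u]=z$ and $G(z+u,t)=(u,1)$, which proves the claim. In particular, VI$(K,F)$ has no solution.

*The generalized Jacobian has maximal rank on a dense connected set.* Let
$$U=\Big(\mathbb C\setminus\big(\Pi_{K_0}^{-1}(C)\cup\{0,1,-1\}\big)\Big)\times\mathbb R.$$
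This set is open and dense. It is connected, because every point of its first factor lies in $(\operatorname{int}K_0)\setminus\{0,\pm1\}$ or is joined to that set along a normal line.

For $(v,t)\in U$, the projection $\Pi_{K_0}$ agrees near $v$ with the identity or with the projection onto a half-plane. Factoring $G$ through $(v,t)\mapsto(v,w)$, whose Jacobian determinant is $w>0$, gives
$$J_G=w^3|\psi'(z)|^2\quad\text{if }v\in\operatorname{int}K_0,\qquad J_G=w^2\operatorname{Re}\psi'(z)\quad\text{if }v\notin K_0.$$
Both values are positive, since $\psi'(z)=1-z^{-2}$ and $|z|>1$ on $\operatorname{bd}K_0$. If $v\in\operatorname{bd}K_0$, then $\partial G(v,t)$ is the segment between the two one-sided Jacobians. These differ by a matrix of rank at most one, so the determinant is affine, and hence positive, along the segment.

Finally, outside $U$ we have $w=0$ except on two lines. Where $w=0$, the last component of $G$ is minimal, so $J_G=0$ wherever it exists. Therefore $\Sigma_w(G)=\varnothing$, although $G$ has a closed range and no zero.

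## 5 Conclusions

We determined the sets on which a Jacobian must be assumed nonsingular in order to guarantee a solution of an unconstrained VI. For mappings with a closed range, they are exactly the dense connected sets. For norm-coercive mappings, they are exactly the sets that cannot be covered by two disjoint unbounded open sets. Dense connected sets also suffice for the normal mapping of a smooth VI over a semialgebraic convex set. Over arbitrary closed convex sets this fails, but connected sets of full measure suffice. Applied to the mapping of a game, these conditions yield quasi-Nash equilibria without monotonicity or compact action sets.
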